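# Differential analysis without reference genes

Claude

*Autonomous unpublished manuscript*

### The detection floor set by an arbitrary expression profile

## Abstract

Sequencing counts determine fold changes only up to a common unknown factor. Reference-free procedures, such as the random picking of Desaulle et al., remove this factor by assuming that a minority of the genes is differentially expressed (DE). We determine how well any such procedure can perform. We consider independent Poisson counts under two conditions, with inference conditional on the gene totals $N_1,\dots,N_m$ and a known bound $d$ on the number of DE genes.

For every profile of totals and every $d$, we give an explicit number $\rho$ which is the minimax normalization error. Gene-wise detection thresholds are attainable under family-wise error rate (FWER) control if and only if they are attainable with known scaling factors and exceed $\rho$. Both statements hold up to constants depending only on the error levels. A Gaussian version extends the location rate of Kotekal and Gao from equal to arbitrary known variances. For totals proportional to $j^{-b}$, with $1<b<2$ and $d\le\sqrt m/2$, not knowing the reference genes multiplies the normalization error by a factor of order at least $d^{(b-1)/2}$. For equal totals and the same $d$, it costs only a constant.

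## 1 Introduction

A comparison of two sets of sequencing libraries needs a normalization, which is usually estimated from the genes being tested (Robinson and Oshlack 2010; Anders and Huber 2010). Desaulle et al. (2021) avoid choosing reference genes by drawing many reference subsets at random and pooling the detections. Their aim is to work as well as if reference genes were known, whenever fewer than half of the genes are DE. Their theorem takes the level and power obtained from an uncontaminated subset as a hypothesis. It leaves open which effects can be detected, by their procedure or by any other.

One feature of their analysis points to the difficulty. Their assumption counts genes, whereas their bound on the normalization error involves the total expression of the reference subset, and so counts reads. Expression levels span several orders of magnitude. A small minority of the genes may then hold most of the reads, and this minority may be the DE one.

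The available minimax theory treats observations of equal precision. Following Cai and Jin (2010) and the one-sided analysis of Carpentier et al. (2021), Kotekal and Gao (2023, 2024) found the rate for estimating the common mean of $m$ Gaussian variables of equal variance, of which $d<m/2$ are shifted. This is the closest work to ours. Their rate has four regimes, and the shifts cost nothing when $d\le\sqrt m$. Diakonikolas et al. (2026) consider other common noise laws, Wang, Chai and Gao (2026) study adaptive confidence intervals, and Roquain and Verzelen (2022) study the false discovery rate. Arbitrary variances are treated by Chhor, Mukherjee and Sen (2024), but for global detection with a known null mean. We know of no earlier matching bounds for an unknown null under shifts with unequal precisions.

We obtain such bounds for Poisson counts, conditionally on the gene totals and for a given bound $d$. One formula covers all profiles, from genes with a single read to arbitrarily deep ones, and all $d$. The upper bound comes from a vote in which the weight of a gene depends on its depth but never exceeds one. The lower bound shows that no method improves on this vote by more than a constant factor.

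The main obstacle is that $d$ cannot be approximated. Changing $d$ by one can change the answer by an arbitrarily large factor. The expected votes must therefore obey exact bounds, and the least favourable priors must meet the integer budget $d$ exactly.

Several tools are borrowed. Estimation from pairwise tests is due to Le Cam (1973) and Birgé (1983). The duality between polynomial approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Oscillating statistics with bounded expectation underlie the Fourier estimators cited above. Our erasure argument uses the "blanket" decomposition of Balle et al. (2019).

## 2 Formulation of the problem

The counts $X_{ij}$ are independent Poisson variables. Their mean is $s_i\mu_j^A$ if individual $i$ is in group $A$, and $s_i\mu_j^B$ if it is in group $B$. Gene $j$ is *invariant* if $\mu_j^A=\mu_j^B$, and DE otherwise. Let $s_A,s_B$ be the sums of the $s_i$ over each group, and set
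$$N_j=\sum_iX_{ij},\qquad X_j=\sum_{i\in B}X_{ij},\qquad p_j=\frac{s_B\mu_j^B}{s_A\mu_j^A+s_B\mu_j^B},\qquad p=\frac{s_B}{s_A+s_B}.$$
Given the totals,
$$X_j\sim\mathcal B(N_j,p_j)\quad\text{independently for } j=1,\dots,m. \tag{1}$$
The split of the reads inside each group depends only on the ratios $s_i/s_A$ and $s_i/s_B$. These can be held fixed in lower bounds, so nothing is lost by keeping only (1).

The log fold change of gene $j$ is $\operatorname{logit}p_j-\operatorname{logit}p$. Normalizing means estimating $p$, and we measure the effect of gene $j$ by $|p_j-p|$. This is comparable to the absolute log fold change when $p$ and $p_j$ stay away from 0 and 1. For an integer $d\ge0$, the parameter set is
$$\Theta_d=\big\{(p,p_1,\dots,p_m)\in(0,1)^{m+1}:\ \#\{j:p_j\ne p\}\le d\big\}.$$

All probabilities are conditional on the totals, and procedures may be randomized. We discard genes without reads and order the others so that $N_1\ge\dots\ge N_m\ge1$.

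**Definition 1 (Attainable thresholds).** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and a nonempty set $J$ of genes. Positive numbers $(\Delta_j)_{j\in J}$ are *attainable* if some procedure has the following two properties at every parameter of $\Theta_d$. Its FWER is at most $\alpha$, and each $j\in J$ with $|p_j-p|\ge\Delta_j$ is declared DE with probability at least $1-\beta$.

Our lower bounds also apply to any negative binomial model containing the Poisson case. Our upper bounds do not cover overdispersed counts.

**Reading guide.** Section 3 defines $\rho$. Section 4 gives the procedure (Theorem 1), the lower bound (Theorem 2) and the attainable thresholds (Theorem 3). Section 5 treats the Gaussian model, and Section 6 studies particular profiles. The longer proofs are in the Appendix.

## 3 Notations

For $a\ge0$ and $u>0$, let
$$V(a,u)=e^{-u}\big(e^{a^2/u}-1\big).$$

**Definition 2 (The floor).** A number $\delta>0$ is *admissible* if there are weights $0\le a_j\le1\wedge N_j\delta$ such that
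$$\sum_{j=1}^ma_j-2d\;>\;\Big(\sum_{j=1}^mV(a_j,N_j\delta^2)\Big)^{1/2}. \tag{2}$$
We set $\rho=\rho(N,d)=1\wedge\inf\{\delta:\delta\text{ is admissible}\}$.

Here $a_j$ plays the role of the expected vote of an invariant gene, and $V$ that of its variance. Condition (2) asks that the vote exceed its own noise after $d$ full votes have changed sides. Since $V$ decreases in $u$, any number larger than an admissible one is admissible.

**Property 1.** *We have $\rho\ge1\wedge\big(2\sum_{j>2d}N_j\big)^{-1/2}$.*

Indeed, put $u_j=N_j\delta^2$ and suppose $\sum_{j>2d}u_j\le1/2$. Since $V(a,u)\ge a^2/(ue^u)$, the Cauchy–Schwarz inequality bounds $\sum_{j>2d}a_j$ by the right side of (2). Hence (2) fails.

We write $P_x$ for the law of $N$ independent signs $\xi_1,\dots,\xi_N\in\{-1,1\}$ of mean $x$, where $N$ is the total of the gene at hand. Total variation is denoted by $\mathrm{TV}$. The squared Hellinger distance $H^2=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products, and
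$$\mathrm{TV}^2\le H^2\le\sum\frac{(P-Q)^2}{P+Q},\qquad \sqrt{P_xP_{-x}}=(1-x^2)^{N/2}P_0,\qquad H^2(P_x,P_{-x})\le2Nx^2. \tag{3}$$
We also use the convexity inequality
$$e^{\lambda s}-1\ge\lambda(e^s-1)\qquad(\lambda\ge1,\ s\ge0). \tag{4}$$
Constants $c,C$ may change from line to line. They never depend on $m$, $d$ or the totals.

## 4 Normalizing by a vote of the genes

### 4.1 The procedure

The next lemma supplies the vote of one gene between two candidate means $y$ and $-z$. Up to a centred noise, an invariant gene gives at least $a$ to the true candidate, and no gene takes away more than 1.

**Lemma 1.** *There are absolute constants $C_0,C$ with the following property. Let $N\ge1$, $\delta>0$, $0\le a\le1\wedge N\delta$, $C_0\delta\le h\le1/6$ and $I=[h,4h\wedge\frac12]$. There are statistics $f_{y,z}(\xi)$, for $y,z\in I$, such that $f_{y,z}(-\xi)=-f_{z,y}(\xi)$. For every $x\in(-1,1)$ and $y\in I$, they satisfy*
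$$f_{y,z}\ \ge\ a\,\mathbf 1_{x=y}-\mathbf 1_{x\ne y}+Z(z)\qquad\text{for all }z\in I, \tag{5}$$
*where the process $Z$ may depend on $x$ and $y$, is continuously differentiable, is centred under $P_x$, and obeys*
$$\|Z\|^2:=\sup_{z\in I}\mathbb E_x\big[Z(z)^2+h^2Z'(z)^2\big]\le C(\delta/h)^2\,V(a,N\delta^2). \tag{6}$$

The votes are constructed in Appendix 7.1.

**Procedure 1.** If $\rho=1$, return $\hat p=1/2$. Otherwise take $\delta=2\rho$, weights $a_j$ satisfying (2), and $h_0=C_1\delta/\sqrt\alpha$, where $C_1\ge C_0$ is a large absolute constant. Any two values $q<q'$ in $[0,1]$ with $q'-q\ge6h_0$ are compared as follows.

1. Choose $h\in\{h_0,2h_0,4h_0,\dots\}$ with $6h\le q'-q<12h$. Let $q_0$ be the multiple of $2h$ nearest to $(q+q')/2$, the smaller one in case of a tie. Then $y=(q'-q_0)/2$ and $z=(q_0-q)/2$ lie in $I$.
2. Turn each read into a sign, equal to $+1$ with probability $\frac12+\frac14(\mathbf 1_{\text{read in }B}-q_0)$. This is done once for each $q_0$. The signs of gene $j$ have mean $(p_j-q_0)/2$.
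3. Add the votes $f_{y,z}$ of all genes, built with their own $N_j$ and $a_j$. The value $q'$ wins if the sum is positive, and $q$ wins if it is negative.

Return as $\hat p$ any value which wins all its comparisons, or $1/2$ if there is none.

This procedure serves to establish the rate. We have not optimized its constants or its computation.

**Theorem 1.** *There is an absolute constant $C$ such that, for all totals, all $d$, all $\alpha\in(0,1)$ and every parameter of $\Theta_d$,*
$$P\big(|\hat p-p|>C\rho/\sqrt\alpha\big)\le\alpha.$$

**Proof.** Assume $\rho<1$, and let $M=\sum_ja_j-2d$. If $p$ wins all its comparisons, then $|\hat p-p|<6h_0$.

Fix $h$ and $q_0<p$. In the corresponding comparisons of $p$, the value $y=(p-q_0)/2$ is fixed and only $z$ varies. By (5), the total vote is at least $M+S(z)$, where $S=\sum_jZ_j$. We have
$$\sup_IS^2\le2S(h)^2+6h\int_I(S')^2 .$$
By independence, (6) and (2),
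$$\mathbb E\sup_IS^2\le20\sum_j\|Z_j\|^2\le C(\delta/h)^2M^2 .$$
So the probability that $p$ fails to win one of these comparisons is at most $C(\delta/h)^2$. Reversing the signs gives the same bound for $q_0>p$.

Since $|q_0-p|\le7h$, at most eight values of $q_0$ occur for each $h$. Summing over $h$ gives $C(\delta/h_0)^2$, which is at most $\alpha$ when $C_1$ is large. $\square$

### 4.2 The lower bound

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,K>0$, depending only on $\varepsilon$, with the following property. For all totals and all $d$, there are two priors $\Pi_+,\Pi_-$ on $\Theta_d$ such that $p=\frac12\pm c\rho$ under $\Pi_\pm$, and the two laws of the data are within $\varepsilon$ in total variation.*

*If a gene $j_0$ with $N_{j_0}\rho^2>K$ is given, the priors can be chosen so that $p_{j_0}=\frac12-c\rho$ under both.*

The proof is in Appendix 7.2. The last sentence says that further sequencing of a gene cannot compensate for the floor. The gene $j_0$ has the same law under both priors, yet it is DE under one and invariant under the other.

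Taking $\varepsilon<1-2\alpha$ and applying Le Cam's two-point argument shows that Theorem 1 is optimal.

**Corollary 1.** *For $\alpha\in(0,1/2)$ there is $c>0$, depending only on $\alpha$, such that every estimator satisfies $\sup_{\Theta_d}P(|\hat p-p|\ge c\rho)>\alpha$.*

### 4.3 Rates of detection and power

Consider the two conditions
$$\text{(O)}\quad\sum_{j\in J}\frac1{e^{N_j\Delta_j^2}-1}\le1,\qquad\qquad\text{(F)}\quad\min_{j\in J}\Delta_j\ge\rho .$$

**Theorem 3.** *Let $d\ge1$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that:*

1. *if $(\Delta_j)$ satisfies (O) and (F), then $(C\Delta_j)$ is attainable;*
2. *if $(\Delta_j)$ is attainable and all $\Delta_j<1/2$, then $(C\Delta_j)$ satisfies (O) and (F).*

*For procedures which are given $p$, both statements hold with (F) removed.*

Up to constants, (F) is thus the whole cost of the unknown scaling factors. For instance, the Bonferroni thresholds $\sqrt{\log(1+m)/N_j}$ become $\rho\vee\sqrt{\log(1+m)/N_j}$.

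**Proof.** *Statement 1.* Apply Theorem 1, Hoeffding's inequality, (4) and (O). For $C'$ large, with probability at least $1-\alpha\wedge\beta$, we have $|\hat p-p|\le C'\rho$ and $|X_j/N_j-p_j|\le C'\Delta_j$ for all $j\in J$. Declare $j\in J$ DE when $|X_j/N_j-\hat p|>2C'\Delta_j$. On this event, (F) ensures that no invariant gene is declared DE and that every effect of size at least $5C'\Delta_j$ is found.

*Statement 2.* Let $\chi_j=(1+4\Delta_j^2)^{N_j}-1\le e^{4N_j\Delta_j^2}-1$. Compare the global null at $p=1/2$ with the following mixture. One gene $j\in J$ is drawn with probability proportional to $1/\chi_j$, and is given $p_j=\frac12+\Delta_j$. The $\chi^2$ divergence of the mixture from the null is $(\sum_J1/\chi_j)^{-1}$. Attainability forces their total variation to be at least $1-\alpha-\beta$. Therefore
$$\sum_{j\in J}\big(e^{4N_j\Delta_j^2}-1\big)^{-1}\le(1-\alpha-\beta)^{-2}.$$
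By (4), this gives (O) for $(C\Delta_j)$. It also gives $\Delta_j\ge c'/\sqrt{N_j}$ for each $j\in J$.

Now take $c,K$ from Theorem 2 with $\varepsilon<1-\alpha-\beta$, and fix $j\in J$. If $N_j\rho^2\le K$, then $\Delta_j\ge c'\rho/\sqrt K$. Otherwise take $j_0=j$. This gene is invariant under $\Pi_-$, so it is declared DE with probability at most $\alpha+\varepsilon<1-\beta$ under $\Pi_+$. Its effect under $\Pi_+$ is $2c\rho$, hence $\Delta_j>2c\rho$.

When $p$ is given, use $\hat p=p$ in the first part. The argument for (O) keeps $p$ fixed, so it is unchanged. $\square$

## 5 The Gaussian model with unequal variances

Let $Y_j\sim\mathcal N(\theta_j,\sigma_j^2)$ be independent, with known $\sigma_j>0$. Suppose $\theta_j=\theta$ for all but at most $d<m/2$ indices. Let $\rho_G$ be the infimum of the $\delta>0$ for which some $a\in[0,1]^m$ satisfies
$$\sum_ja_j-2d>\Big(\sum_jV(a_j,\delta^2/\sigma_j^2)\Big)^{1/2}.$$

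**Corollary 2.** *For $\alpha\in(0,1/2)$ there are $c,C>0$, depending only on $\alpha$, with the following property. Some estimator satisfies $P(|\hat\theta-\theta|>C\rho_G)\le\alpha$ at every parameter. Every estimator satisfies $P(|\hat\theta-\theta|\ge c\rho_G)>\alpha$ at some parameter.*

The proof is in Appendix 7.3. The case of equal $\sigma_j$ is the known-variance location problem solved by Kotekal and Gao (2024).

## 6 Study of particular profiles

### 6.1 Equal totals and power laws

Let $1\le d\le\sqrt m/2$. If all totals equal $N$, the weights $a_j=2/\sqrt m$ show that $\rho\le4/\sqrt{mN}$. This is the order obtained with known reference genes. The conclusion changes for a skewed profile.

**Corollary 3.** *Let $1<b<2$, $\Lambda\ge m^b$, $N_j=\lceil\Lambda j^{-b}\rceil$ and $1\le d\le\sqrt m/2$. Then, with constants depending only on $b$,*
$$\rho\asymp d^{\,b-1}/\sqrt\Lambda\asymp\Big(\sum_{j>d^2}N_j\Big)^{-1/2}.$$

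A statistician who knew the invariant genes could pool them, with an error of order at most $(\sum_{j>d}N_j)^{-1/2}\asymp d^{(b-1)/2}/\sqrt\Lambda$. In terms of information, $d$ identified DE genes cost at worst the $d$ deepest genes, while $d$ unidentified ones cost the $d^2$ deepest.

**Proof.** Write $u_j=N_j\delta^2$ and $V_j=V(a_j,u_j)$. For the upper bound, take $\delta=8d^{b-1}/\sqrt\Lambda$ and $a_j=d^{-1}\mathbf 1_{j\le4d^2}$. For $j\le4d^2$ we have $u_j\ge4/d^2$. Hence $N_j\delta\ge\sqrt{u_j}\ge a_j$ and $V_j\le e^{1/4}-1<1$, so (2) holds.

For the lower bound, take $\delta=cd^{b-1}/\sqrt\Lambda$ with $c$ small. Take any weights, and let $t^2=\sum_jV_j$. For $j>d$ we have $u_j\le2c^2d^{2b-2}j^{-b}\le1$, and so $a_j^2\le u_j\log(1+eV_j)$. By Cauchy–Schwarz, $\sum_{j>d^2}a_j\le Cct$.

Put $\vartheta=(2-b)/4$. Since $\sqrt{\log(1+es)}\le Cs^\vartheta$ and $b<2-2\vartheta$, Hölder's inequality gives
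$$\sum_{d<j\le d^2}a_j\le C\Big(\sum_{j\le d^2}u_j^{1/(2-2\vartheta)}\Big)^{1-\vartheta}t^{2\vartheta}\le Cc\,d^{1-2\vartheta}t^{2\vartheta}\le Cc(d+t).$$
For small $c$ we obtain $\sum_ja_j\le2d+t$, so $\delta$ is not admissible. $\square$

### 6.2 The majority assumption alone

Suppose we only assume that fewer than half of the genes are DE, so that $d=\lceil m/2\rceil-1$. Property 1 then gives $\rho\ge\{2(N_{m-1}+N_m)\}^{-1/2}$. The two least expressed genes limit the worst-case power for every gene.

One might hope to recover this loss when few genes are actually DE. The next bound limits such adaptation. For equal Gaussian variances, a cost of adaptation for confidence intervals was established by Wang, Chai and Gao (2026).

**Property 2.** *Let a procedure have FWER at most $\alpha$ on $\Theta_d$, with $1\le d<m$. Suppose that $p=1/2$ and that gene 1 is the only DE gene, with $p_1=\frac12+\Delta$ and $0<\Delta<1/2$. It is detected with probability at most $\alpha+\Delta\,(2\sum_{j>d+1}N_j)^{1/2}$.*

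**Proof.** Move $p$ and all $p_j$ with $j>d+1$ to $\frac12+\Delta$. The new parameter lies in $\Theta_d$, and gene 1 is now invariant. The Kullback–Leibler divergence of the new law from the old one is at most $4\Delta^2\sum_{j>d+1}N_j$. Apply Pinsker's inequality. $\square$

For the totals of Corollary 3, a procedure valid under the majority assumption alone needs $\Delta\gtrsim m^{(b-1)/2}/\sqrt\Lambda$ to detect this single gene with power $1-\beta$. A procedure told that $d=1$ needs only $\Delta\asymp\sqrt{\log m/\Lambda}$, by Theorem 3.

## 7 Appendix

### 7.1 Proof of Lemma 1

For a real polynomial $Q$ of degree at most $N$, let $\widehat Q(\xi)$ be the unique symmetric statistic such that $\mathbb E_x\widehat Q=Q(x)$ for all $x$. The map $Q\mapsto\widehat Q$ is linear and commutes with reversing the signs.

**Lemma 2.** *If $\deg Q\le n\le N$ and $|Q|\le1$ on $[-1,1]$, then $\operatorname{var}_x\widehat Q\le\exp(e^2n^2/N)-1$ for $|x|<1$.*

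**Proof.** By uniqueness, $\widehat Q=\sum_k\frac{Q^{(k)}(x)}{k!}\binom Nk^{-1}\sum_{|T|=k}\prod_{i\in T}(\xi_i-x)$. The products are orthogonal under $P_x$, so
$$\operatorname{var}_x\widehat Q=\sum_{k=1}^n\Big(\frac{Q^{(k)}(x)}{k!}\Big)^2(1-x^2)^k\binom Nk^{-1}.$$
Let $w=x+\zeta$, with $\zeta$ complex and $|\zeta|=r\sqrt{1-x^2}$. Then
$$|1\pm w|\le1\pm x\pm\operatorname{Re}\zeta+\frac{|\zeta|^2}{2(1\pm x)}.$$
Hence $|1+w|+|1-w|\le2+r^2\le2\cosh r$. Bernstein's inequality on this ellipse gives $|Q(w)|\le e^{nr}$.

Cauchy's estimate with $r=k/n$ yields $(1-x^2)^{k/2}|Q^{(k)}(x)|/k!\le(en/k)^k$. Since $\binom Nk\ge(N/k)^k$, the $k$-th term of the variance is at most $(e^2n^2/N)^k/k!$. $\square$

Put $u=N\delta^2$ and $U=Nh^2$, so that $u/U\le C_0^{-2}$. We first fix a large absolute constant $U_0$, and then a large $C_0$.

#### 7.1.1 The case $U<U_0$

We construct polynomials $Q=Q_{y,z}$ with $|Q|\le1$ on $[-1,1]$, $Q(y)\ge a$ and $Q_{y,z}(-x)=-Q_{z,y}(x)$. Then $f_{y,z}=\widehat Q$ satisfies (5) with $Z=\widehat Q-Q(x)$. It suffices to prove
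$$\|Z\|^2\le C\big(e^{Ca^2/U}-1\big). \tag{7}$$
Indeed, by (4), the right side is at most $C(u/U)(e^{a^2/u}-1)$ when $C_0$ is large. As $e^{-u}\ge e^{-U_0}$, this gives (6).

*If $a\le h$*, take $Q(x)=ax/h$. The variance is at most $a^2/U$.

*If $h<a\le1/20$*, let $\ell$ be the least odd integer not below $2a/h$, and take $Q(x)=\sin(\ell\arcsin x)$. Its degree is $\ell\le4a/h\le4N\delta/h\le N$. For $y\in I$ we have $2a\le\ell\arcsin y\le16\pi a/3\le\pi/2$, so $Q(y)\ge a$. The polynomial does not depend on $z$, and Lemma 2 gives (7).

*If $a>h\vee1/20$*, let $\ell=\lceil\pi/h\rceil$ and
$$\Psi(w)=\frac{\sin^2(\ell\arcsin w)}{\ell w}.$$
This is an odd polynomial of degree $2\ell-1\le160a/h\le N$. We have $\Psi(\sin\frac\pi{2\ell})\ge2/\pi$ and $|\Psi(w)|\le1/(\ell|w|)$. So the maximum $\Psi^*\ge2/\pi$ of $|\Psi|$ on $[-1,1]$ is attained at some $0<w^*\le\pi/(2\ell)\le h/2$. Take
$$Q(x)=\Psi(w)/\Psi^*,\qquad w=w^*\,\frac{2x-y+z}{y+z}.$$
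For $|x|\le1$ we have $|w|\le5/8$, hence $|Q|\le1$. Moreover $Q(y)=1$, and the required symmetry holds.

Next, $\partial_zw=(w^*-w)/(y+z)$. Bernstein's inequality $|\Psi'(w)|\le2\ell\Psi^*/\sqrt{1-w^2}$ gives $|w^*\Psi'(w)|\le C\Psi^*$. The identity
$$w\Psi'(w)=\frac{\sin(2\ell\arcsin w)}{\sqrt{1-w^2}}-\Psi(w)$$
gives $|w\Psi'(w)|\le C\Psi^*$. Therefore $h|\partial_zQ|\le C$ on $[-1,1]$. Lemma 2, applied to $Q$ and to $h\,\partial_zQ/C$, proves (7).

#### 7.1.2 The case $U\ge U_0$

We correct a majority vote so that its expectation is extremal exactly at $y$ and $-z$. Let $n=\lfloor(N-1)/2\rfloor$ and $l=\lfloor nh/2\rfloor$, so that $lh\ge U/16$. For $i\in\{-l,0,l\}$, put
$$\phi_i=\operatorname{sign}(\xi_1+\dots+\xi_{2n+1}-2i),\qquad F_i(x)=\mathbb E_x\phi_i .$$
Differentiating the binomial tail gives $F_{\pm l}'=F_0'\,\omega^{\pm1}/\lambda$, where $F_0'>0$ on $(-1,1)$ and
$$\omega(x)=\Big(\frac{1+x}{1-x}\Big)^l,\qquad\lambda=\binom{2n}n\Big/\binom{2n}{n+l}\le e^{l^2/(n-l)}\le e^{lh}.$$
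Define
$$\kappa_+=\frac\lambda{\omega(y)+\omega(-z)},\qquad\kappa_-=\frac\lambda{\omega(z)+\omega(-y)},\qquad\phi=\phi_0-\kappa_+\phi_l-\kappa_-\phi_{-l},$$
and let $G(x)=\mathbb E_x\phi$. Then
$$\frac{G'(x)}{F_0'(x)}=\frac{(\omega(y)-\omega(x))(\omega(x)-\omega(-z))}{\omega(x)\,(\omega(y)+\omega(-z))}.$$
So $G$ increases on $[-z,y]$ and decreases on each side of this interval.

Since $\omega(y),\omega(z)\ge e^{2lh}$, we have $\kappa_\pm\le e^{-lh}$. Also $|\partial_z\kappa_\pm|\le3l\kappa_\pm$. With Hoeffding's inequality, it follows that $G(y)$, $G(1)$, $-G(-z)$ and $-G(-1)$ are all within $Ce^{-cU}$ of 1. For large $U_0$, we deduce that $G(-z)\le G\le G(y)$ on $[-1,1]$. Set
$$\tilde f=\frac{2\phi-G(y)-G(-z)}{G(y)-G(-z)},\qquad f_{y,z}=a\tilde f .$$
This vote has the required symmetry. We have $\mathbb E_y\tilde f=1$, and $\mathbb E_x\tilde f\ge-1$ for all $x$.

Write $\tilde f=\phi_0+r$. Because $G'(-z)=0$, the derivatives of $G(y)$ and $G(-z)$ in $z$ come only from $\kappa_\pm$. The preceding bounds therefore give, for all $\xi$, $y$ and $z$,
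$$|r|+h|\partial_zr|\le\eta:=Ce^{-cU}.$$

If $x=y$, then $\tilde f=1+(\phi_0-\mathbb E\phi_0)+(r-\mathbb Er)$. Here $\operatorname{var}\phi_0\le2(1-\mathbb E\phi_0)=2\mathbb Er\le2\eta$.

If $x\ne y$, let $v=\mathbb E(1+\phi_0)>0$ and $\vartheta=1\wedge(\eta/v)$, neither of which depends on $z$. We have $\mathbb Er\ge-(v\wedge\eta)=-\vartheta v$ and $1+\phi_0\ge0$. Therefore
$$\tilde f\ge-1+\vartheta(\phi_0-\mathbb E\phi_0)+(r-\mathbb Er),\qquad\vartheta^2\operatorname{var}\phi_0\le2\vartheta^2v\le2\eta .$$

Since $a\le1$, in both cases (5) holds with $\|Z\|^2\le Ca^2e^{-cU}$. For large $C_0$ we have $u\le cU/2$, and then
$$a^2e^{-cU}\le Ce^{-u}a^2/U\le C(u/U)V(a,u).\qquad\square$$

### 7.2 Proof of Theorem 2

We code each read as $+1$ if it comes from $B$ and as $-1$ otherwise. Gene $j$ then gives an observation from $P_{x_j}$ with $x_j=2p_j-1$, for which $X_j$ is sufficient. For a prior $\pi$ on $(-1,1)$, let $P_\pi$ be the mixture, and let $\check\pi$ be the reflection of $\pi$ about 0.

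**Lemma 3.** *Let $x>0$, $Nx^2\le e^{-3}$ and $\eta\ge0$. There is a prior $\pi$ with $\pi(\{x\})\ge1-\eta$ such that*
$$D:=\sum\frac{(P_\pi-P_{\check\pi})^2}{P_x+P_{-x}}\le CNx^2\exp\Big(-\frac{\eta^2}{64Nx^2}\Big),$$
*and such that $D=0$ if $\eta\ge8Nx$.*

**Proof.** By (3), $P_x+P_{-x}\ge P_0$. Expanding in products of signs gives
$$D\le4\sum_{k\text{ odd}}\binom Nkm_k^2,$$
where $m_k$ is the $k$-th moment of $\pi$. Let $\ell=N\wedge\lfloor\eta^2/(64Nx^2)\rfloor$. If $\ell=0$, the point mass at $x$ gives $D\le CNx^2$, which suffices.

Otherwise let $R=\sqrt{\ell/(e^3N)}\in[x,1)$. For an odd polynomial $Q$ of degree at most $\ell$, Bernstein's inequality for the trigonometric polynomial $Q(R\sin\cdot)$ gives
$$|Q(x)|\le\frac{\pi\ell x}{2R}\max_{[-R,R]}|Q| .$$
By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-R,R]$ satisfies $\int Q\,d\nu=-Q(x)$ for all such $Q$. Its mass satisfies
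$$\|\nu\|\le1.6\,\ell x/R\le8x\sqrt{N\ell}\le\eta .$$
Since $Q$ is odd, we may reflect the negative part of $\nu$ and assume $\nu\ge0$. Let the prior be $\nu$ plus a unit mass at $x$, divided by $1+\|\nu\|$.

Its odd moments vanish up to order $\ell$. So $D=0$ when $\ell=N$, which is the case if $\eta\ge8Nx$. For $k>\ell$,
$$|m_k|\le3\ell xR^{k-1},\qquad\binom NkR^{2k-2}\le N\Big(\frac{eNR^2}{k-1}\Big)^{k-1}\le Ne^{-2(k-1)} .$$
Hence $D\le CNx^2\ell^2e^{-2\ell}\le CNx^2e^{-\ell}$, which gives the claim when $\ell<N$. $\square$

#### 7.2.1 Sharing the budget

We may assume $\varepsilon\le1/4$. We prove the theorem with $12\varepsilon$, $c/4$ and $4K$ in place of $\varepsilon$, $c$ and $K$. We choose a large integer $L$, then $K=2\log(8L)$, then a small $c\le(\varepsilon/12)\wedge(1/48)$ with $c^2K\le e^{-3}$. All three depend only on $\varepsilon$ and remain fixed.

Let $\delta=\rho/2$, which is not admissible. Put $x=c\delta$, $u_j=N_j\delta^2$ and $V_j(a)=V(a,u_j)$. Under $\Pi_\pm$ we set $p=(1\pm x)/2$, so that a gene is invariant when $x_j=\pm x$.

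If $\sum_ju_j\le4$, make all genes invariant. Then $H^2\le8c^2\le\varepsilon^2$ by (3), and no gene has $u_j>K$. From now on, assume $\sum_ju_j>4$.

For $t>0$, let $a_j(t)$ be the largest $a\in[0,1\wedge N_j\delta]$ such that
$$V_j'(a)=\frac{2a}{u_j}e^{a^2/u_j-u_j}\le t .$$
The ratio $t^{-2}\sum_jV_j(a_j(t))$ is continuous in $t$. It tends to $\frac14\sum_ju_je^{u_j}>1$ at zero, and to 0 at infinity. Fix $t$ where it equals 1, and write $a_j=a_j(t)$ and $v_j=V_j(a_j)/t$.

We have $\sum_jv_j=t$ and $V_j(a)\le aV_j'(a)/2$. Since (2) fails for these weights,
$$\sum_j(a_j-v_j)\le2d,\qquad v_j\le a_j/2. \tag{8}$$

We split the genes into three classes, called light, intermediate and heavy:
$$\mathcal L=\{a_j<1\},\qquad\mathcal M=\{a_j=1,\ u_j\le K\},\qquad\mathcal H=\{a_j=1,\ u_j>K\}.$$
Let $\Gamma_{\mathcal L}$ and $\Gamma_{\mathcal M}$ be the sums of $a_j-v_j$ over the first two classes, and let $\Gamma=\Gamma_{\mathcal L}+\Gamma_{\mathcal M}$.

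The three classes receive independent priors. In $\mathcal L\cup\mathcal M$ the genes are independent and $\Pi_-$ is the reflection of $\Pi_+$, so there we only describe $\Pi_+$.

#### 7.2.2 Control of the light genes

A light gene satisfies either $a_j=N_j\delta$ or $V_j'(a_j)=t$. In the first case $u_j<1$. In the second case,
$$V_j(a_j)/t^2\ge\tfrac14u_j\,e^{u_j-2a_j^2/u_j}. \tag{9}$$
The left sides of (9) sum to at most 1, which forces $u_j<2$. In particular, every gene with $u_j>K$ is heavy.

Give each light gene the prior of Lemma 3 with $\eta=\varepsilon a_j$. In the first case $\eta\ge8N_jx$, so $D_j=0$. In the second case $D_j\le Cc^2u_je^{-2a_j^2/u_j}$, because $c\le\varepsilon/12$. By (3), the squared Hellinger distance for gene $j$ is at most $2D_j$. By (9), the light genes together contribute at most $Cc^2$.

The expected number of light DE genes is at most $\varepsilon\sum_{\mathcal L}a_j\le2\varepsilon\Gamma_{\mathcal L}$. By Markov's inequality, this number exceeds $\Gamma_{\mathcal L}/2$ with probability at most $4\varepsilon$.

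#### 7.2.3 Control of the intermediate genes

Let $n=|\mathcal M|$. If $n\le16/\varepsilon^2$, make these genes invariant. They contribute at most $32c^2K/\varepsilon^2$ to $H^2$.

Otherwise put $\gamma_j=\frac32v_j+1/(\varepsilon\sqrt n)$, which is at most 1. With probability $1-\gamma_j$, draw $x_j$ uniformly from $\{-x,x\}$. With probability $\gamma_j$, draw it from the prior of Lemma 3 with $\eta=1/6$.

Gene $j$ is then DE with probability at most $\frac12-\gamma_j/3$. The number of DE genes in $\mathcal M$ has mean at most $\Gamma_{\mathcal M}/2-\sqrt n/(3\varepsilon)$ and variance at most $n/4$. It exceeds $\Gamma_{\mathcal M}/2$ with probability at most $9\varepsilon^2/4\le\varepsilon$.

The symmetric part of the prior cancels in the difference of the two mixtures. Gene $j$ therefore contributes at most $2\gamma_j^2D_j$ to $H^2$, and $D_j\le Cc^2Ke^{-1/u_j}$ because $c\le1/48$. Since $V_j(1)\le e^{1/u_j}$,
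$$\sum_{\mathcal M}v_j^2e^{-1/u_j}\le\sum_{\mathcal M}V_j(1)/t^2\le1 .$$
The total contribution is at most $Cc^2K/\varepsilon^2$.

For small $c$, the two laws of the data of $\mathcal L\cup\mathcal M$ are thus within $\varepsilon$ in total variation.

#### 7.2.4 Control of the heavy genes

Independent draws would make the number of heavy DE genes fluctuate too much, so we fix this number. Let
$$k=|\mathcal H|,\qquad W=\sum_{\mathcal H}V_j(1),\qquad g=\lfloor\sqrt W\rfloor,\qquad i=\lceil(k-g)/2\rceil .$$
Since $W\le t^2$, inequality (8) gives $k+\Gamma-2d\le W/t\le\sqrt W$. Taking integer parts gives $k+\lfloor\Gamma\rfloor-2d\le g$, and hence
$$i\le d-\lfloor\Gamma/2\rfloor . \tag{10}$$

If $k=0$, there is nothing to construct. Otherwise $V_j(1)\le e^{-u_j}\le1/2$ on $\mathcal H$, so $g<k$ and $i\ge1$. Fix a heavy gene $j_0$, the prescribed one if there is one, and set $x_{j_0}=-x$ under both priors.

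Among the other $k'=k-1$ heavy genes, give the value $-x$ to a uniformly drawn subset, and the value $x$ to the rest. The subset has size $i-1$ under $\Pi_+$, and size $i-1+g$ under $\Pi_-$. The number of heavy DE genes is $i$ under $\Pi_+$, and $k-i-g\le i$ under $\Pi_-$.

If $g=0$, the two laws coincide. Assume $g\ge1$. By Le Cam's inequality and (3), the overlap $\tau_j=\sum P_x\wedge P_{-x}$ of a heavy gene satisfies
$$\tau_j\ge\tfrac12(1-x^2)^{N_j}\ge\tfrac12e^{-u_j/2}\ge4L\,V_j(1).$$
Therefore $k'\ge\sum_{j\in\mathcal H\setminus\{j_0\}}\tau_j\ge4L(W-\frac12)\ge2Lg^2$.

The data of these $k'$ genes can be generated in two steps. First, each gene is *erased* with probability $\tau_j$, independently of everything else. Then an erased gene is drawn from the normalized common part $(P_x\wedge P_{-x})/\tau_j$, and any other gene from the normalized remainder of $P_{x_j}$.

Put $E=Lg^2\le k'/2$. By Chebyshev's inequality, at least $E$ genes are erased, except with probability at most $2/L$. Condition on such an erasure pattern. The data then depend on the $x_j$ only through the $k'-E$ genes other than the first $E$ erased ones. Given the number of values $-x$ among these genes, their positions are uniform under both priors. It is therefore enough to compare the laws of this number.

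Call this number $T_r$ when the subset has size $r$. For $i-1\le r\le i-1+g$, we have $|r-k'/2|\le g\le\sqrt{k'}$. Stirling's formula gives $\binom{k'}r\ge2^{k'}/(C\sqrt{k'})$, and we always have $\binom ns\le2^n/\sqrt n$. Hence
$$P(T_r=s)=\binom{k'-E}s\binom E{r-s}\Big/\binom{k'}r\le\frac C{\sqrt E}.$$
The ratio $P(T_{r+1}=s)/P(T_r=s)$ increases with $s$. Moreover, adding one element to the subset gives a coupling with $T_r\le T_{r+1}\le T_r+1$. Thus
$$\mathrm{TV}(T_r,T_{r+1})=\max_s\big[P(T_r\le s)-P(T_{r+1}\le s)\big]\le\max_sP(T_r=s)\le C/\sqrt E .$$
Summing over the $g$ steps, the two laws of the heavy data are within $2/L+C/\sqrt L$ in total variation. This is at most $\varepsilon$ for large $L$.

#### 7.2.5 End of the proof

The two laws of all the data are within $2\varepsilon$. Under each prior, with probability at least $1-5\varepsilon$, the number of DE genes in $\mathcal L\cup\mathcal M$ is at most $\Gamma/2$. Being an integer, it is then at most $\lfloor\Gamma/2\rfloor$, and by (10) the parameter lies in $\Theta_d$.

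Conditioning each prior on $\Theta_d$ changes each law by at most $5\varepsilon$. The final distance is at most $12\varepsilon$, and $p=\frac12\pm c\rho/4$. $\square$

### 7.3 Proof of Corollary 2

Keep $m$, $d$ and the $\sigma_j$ fixed. Take $N_j=\lceil n/\sigma_j^2\rceil$ and let $n\to\infty$. For $\delta=s/\sqrt n$, we have $N_j\delta^2\to s^2/\sigma_j^2$ and $N_j\delta\to\infty$. Monotonicity of $V$ in $u$ then gives $\sqrt n\,\rho(N,d)\to\rho_G\in(0,\infty)$.

*Upper bound.* Round $N_j(1+Y_j/\sqrt n)/2$ to the nearest integer in $[0,N_j]$. By the local limit theorem, at each fixed parameter its law is within $o(1)$ in total variation of $\mathcal B(N_j,\frac12+\theta_j/(2\sqrt n))$. Apply Procedure 1 to these integers, and let $\hat\theta_n=\sqrt n(2\hat p-1)$. By Theorem 1, at every parameter,
$$\liminf_nP(|\hat\theta_n-\theta|\le C\rho_G)\ge1-\alpha .$$

Under the zero parameter, extract a subsequence along which $(Y,\hat\theta_n)$ converges weakly in $\mathbb R^m\times[-\infty,\infty]$. The conditional law of the second coordinate of the limit given $Y$ defines a randomized estimator. The Gaussian likelihood ratios are continuous integrable functions of $Y$, so the same convergence holds under every parameter. The portmanteau theorem for closed intervals gives the bound. Infinite values may be replaced by 0.

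*Lower bound.* Suppose $P(|\hat\theta-\theta|\ge r)\le\alpha$ at every parameter. In model (1), replace each read label by a fair coin with probability $1/2$. This gives $X_j'\sim\mathcal B(N_j,\frac14+\frac{p_j}2)$. With $U_j$ independent and uniform on $[-\frac12,\frac12]$, set
$$Y_j'=\sqrt n\,\arcsin\big(2(X_j'+U_j)/N_j-1\big),$$
the argument being clipped to $[-1,1]$.

The success probabilities lie in $[\frac14,\frac34]$, where the local limit theorem is uniform. So the law of $Y_j'$ is within $o(1)$ in total variation of $\mathcal N(\sqrt n\arcsin(p_j-\frac12),\sigma_j^2)$, uniformly in $p_j$.

The estimator $\frac12+\sin(\hat\theta(Y')/\sqrt n)$ of $p$ thus has error below $r/\sqrt n$ with probability at least $1-\alpha-o(1)$, uniformly on $\Theta_d$. Corollary 1 at level $\alpha/2+1/4$ gives $r\ge c\sqrt n\,\rho(N,d)$ for large $n$. Hence $r\ge c\rho_G$, and halving $c$ gives the statement. $\square$
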